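# Optimal Private Rate-Constrained Optimization Without Privatizing the Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

Group fairness and related requirements constrain a model's prediction rates on subpopulations. We determine what such constraints cost under differential privacy in the convex case. Consider $d$ parameters and $J\ge 4d^2$ constraints on arbitrarily overlapping groups of at least $n$ records. For $d\le n\sqrt\rho$, the minimax error under $\rho$-zCDP is
$$\Theta\Big(\frac{\min\{\sqrt{d\log J},\,d\}}{n\sqrt\rho}\Big),$$
with no hidden logarithms, and we also determine it for every larger $d$. Constraints on disjoint groups cost nothing, while exponentially many overlapping constraints remove the whole advantage over pure privacy. Our algorithm computes the Lagrange multipliers exactly, hides them, and samples the model from a Gibbs distribution. A new privacy theorem shows that this is safe for any convex–concave objective of low sensitivity, whatever the dual dimension. For affine constraints, $J$ may be replaced by the number of distinct constraints on a dataset, which covers infinite families. For non-convex models, we remove the $(n\varepsilon)^{-1/4}$ term from the stationarity rate of RaCO-DP and prove that overlapping constraints make stationarity polynomially harder.

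## 1 Introduction

Demographic parity, equalized odds and limits on false negatives can all be written as *rate constraints*: linear inequalities between a model's prediction rates on subsets of the data (Goh et al., 2016; Cotter et al., 2019). These subsets often overlap. A model may have to treat people equally across sex, age, region and their intersections (Kearns et al., 2018).

The same data usually call for differential privacy (DP). A maximum of constraints is not an average over records, so the standard analysis of private gradient descent does not apply. Yaghini et al. (2025) address this with RaCO-DP. They refine the groups into a global partition and drive the Lagrange multipliers with a noisy histogram over its cells. Their experiments suggest that fairness adds little to the cost of privacy.

Their theory does not settle whether this is so. It has no lower bound, and its error depends on the size of the smallest *cell*. With $p$ binary attributes there are up to $2^p$ cells, so the guarantee can be vacuous even when every constrained group contains half of the data.

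We determine the cost for convex problems up to absolute constants (Theorem 5.1). In the main regime, $J$ overlapping constraints multiply the unconstrained error by exactly $\sqrt{\min\{\log J,d\}}$, where the sample size is that of the smallest *group*. Disjoint groups cost no factor at all.

The upper bound comes from a general fact: **the dual player needs no noise** (Theorem 4.1). If the model is sampled from a Gibbs distribution, then the regularized best response to it is concentrated, and this is enough for privacy. The error depends on the dimension of the released variable only. The same theorem covers linear and semidefinite programs and arbitrary norms. A second construction extends the bound to infinite families of affine constraints (Theorem 4.2).

Finally, we return to the non-convex setting of RaCO-DP, whose stationarity rate is $\tilde O((\sqrt d/n\varepsilon)^{1/3}+(n\varepsilon)^{-1/4})$. We obtain the first term alone, with groups in place of cells. We also prove a lower bound with exponent $1/2$, whereas unconstrained problems admit exponent $2/3$ (Theorem 5.3).

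## 2 Background

### 2.1 Differential Privacy

Datasets $D,D'\in\mathcal X^m$ are *neighbors* if they differ in one record.

**Definition 2.1** (Bun & Steinke, 2016). A mechanism $\mathcal M$ is $\rho$-zCDP if $\mathrm D_t(\mathcal M(D)\|\mathcal M(D'))\le t\rho$ for all neighbors and all $t>1$, where $\mathrm D_t$ is the Rényi divergence.

We use four facts from that paper:

- The parameter $\rho$ adds under adaptive composition.
- It becomes $r^2\rho$ for datasets that differ in $r$ records.
- $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Throughout, $\rho\le1/8$ and $N=n\sqrt\rho$. Our upper bounds therefore hold under $(\varepsilon,\delta)$-DP with $N\asymp n\varepsilon/\sqrt{\log(1/\delta)}$. Asymptotic notation without a tilde hides only absolute constants.

### 2.2 Constrained Optimization via Lagrangian

We wish to minimize $\ell(\theta)=\frac1m\sum_{x\in D}\ell(\theta;x)$ subject to $\Gamma_j(\theta)\le\gamma_j$. The domain $\Theta\subseteq\mathbb R^d$ is closed and convex with nonempty interior. Like Yaghini et al., we bound the multipliers and minimize
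$$\Phi_D(\theta)=\max_{\lambda\in\Lambda}\mathcal L_D(\theta,\lambda),\qquad \mathcal L_D(\theta,\lambda)=\ell(\theta)+\sum_j\lambda_j(\Gamma_j(\theta)-\gamma_j).$$
After rescaling the loss, we take $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le1\}$. The *error* of $\theta$ is $\Phi_D(\theta)-\min\Phi_D$. If the program has a Lagrange multiplier of $\ell_1$-norm at most $1/2$, then error $\alpha$ implies excess loss at most $\alpha$ and violation at most $2\alpha$ of every constraint.

### 2.3 Rate Constraints

Let $p_k(\theta;x)\ge0$, with $\sum_kp_k\le1$, be the model's soft predictions. The rate of class $k$ on a group $S\subseteq\mathcal X$ is
$$P_k(S;\theta)=\frac1{\max\{n,|D\cap S|\}}\sum_{x\in D\cap S}p_k(\theta;x).$$
This is the usual rate for groups of at least $n\le m$ records. The floor lets privacy hold on every dataset, with group membership protected. A rate constraint has the form $\Gamma_j=\sum_{S,k}w_{j,S,k}P_k(S;\theta)$, with public weights satisfying $\|w_j\|_1\le1$.

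## 3 Private Learning with Overlapping Rate Constraints

**Stable programs.** We replace the global partition by a sensitivity condition.

**Definition 3.1.** A family of differentiable functions $f_j(\cdot;D)$ on $\Theta$ is *$n$-stable* if $\|\nabla f_j\|_2\le1$ and replacing one record changes each $f_j(\theta)$ and each $\nabla f_j(\theta)$ by at most $1/n$. Its objective is $\Phi_D=\max_jf_j$. It is a *convex program* if the $f_j$ are convex and $\Theta$ lies in the Euclidean unit ball.

**Application to fair learning.** Suppose $\ell(\cdot;x)$ takes values in $[0,1]$, and that it and the $p_k(\cdot;x)$ have gradients of norm at most $1$. Replacing a record changes the averaging weights of a group by at most $2/n$ in $\ell_1$-norm. Hence the functions $\ell$ and $\ell+\Gamma_j-\gamma_j$, divided by $3$, are $n$-stable, however the groups overlap. With a convex loss, they are convex for affine predictions, as in the covariance constraints of Zafar et al. (2017). They are also convex for upper bounds on convex group losses.

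**Objective.** Let $\alpha^*(d,J,n,\rho)$ be the smallest worst-case expected error of a $\rho$-zCDP algorithm. The worst case is over all datasets and all $n$-stable convex programs with dimension at most $d$ and at most $J$ functions. We seek $\alpha^*$.

## 4 Private Optimization with a Hidden Dual

### 4.1 Sampling with Exact Multipliers

Let $\Theta\subset\mathbb R^d$ be a convex body, and let $\Lambda$ be a compact convex set of any dimension. Each carries a continuous seminorm $\|\cdot\|$ and a continuous regularizer that is $1$-strongly convex for it. The regularizers are $\psi_\Theta:\Theta\to[0,R_\Theta^2]$ and $\psi_\Lambda:\Lambda\to[0,R_\Lambda^2]$.

Let $\mathcal L_D$ be any continuous function that is convex in $\theta$ and concave in $\lambda$. We assume that for all neighbors, $\Delta=\mathcal L_{D'}-\mathcal L_D$ satisfies
$$|\Delta(\theta,\lambda)-\Delta(\theta',\lambda')|\le\big(G\|\theta-\theta'\|+B\|\lambda-\lambda'\|\big)/n.\tag{1}$$
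The function $\mathcal L_D$ need not be an average over records.

> **Algorithm 1: Hidden-dual sampling**
>
> 1. Set $R=GR_\Theta+BR_\Lambda$, $\;u=\sqrt{5d}/N$, $\;a_\Theta=uG/R_\Theta$, $\;a_\Lambda=uB/R_\Lambda$ and $\kappa=d/(uR)$.
> 2. Define $F_D(\theta)=a_\Theta\psi_\Theta(\theta)+\max_{\lambda\in\Lambda}\{\mathcal L_D(\theta,\lambda)-a_\Lambda\psi_\Lambda(\lambda)\}$.
> 3. Return one sample from the density proportional to $e^{-\kappa F_D}$ on $\Theta$.

**Theorem 4.1.** Algorithm 1 is $\rho$-zCDP, and its expected error is at most
$$5\,(GR_\Theta+BR_\Lambda)\,\sqrt d/N.$$

The proof is in Appendix B.1. Up to a small remainder, the privacy loss is a Lipschitz function of $\theta$ and of the best response $\lambda_\theta$. That response may change very quickly with $\theta$. Wherever it does, however, $F_D$ is strongly curved, and the curvature concentrates the Gibbs distribution by the amount needed. Different choices of $\Lambda$ give the following consequences.

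**Overlapping groups.** For an $n$-stable convex program, let $\Lambda$ be the simplex with the $\ell_1$-norm and $\psi_\Lambda=\log J+\sum_j\lambda_j\log\lambda_j$. Then $F_D$ is a log-sum-exp plus a quadratic, and the error is at most
$$5(1+\sqrt{\log J})\sqrt d/N.\tag{2}$$
Constraining the conjunctions of $p$ binary attributes thus costs a factor $O(\sqrt p)$.

**Disjoint groups.** Suppose each possible record lies in at most $\omega$ of the constrained groups. Take $\|\lambda\|=\|\sum_j\lambda_jw_j\|_2$ and $\psi_\Lambda=\|\lambda\|^2/2$. A replacement moves the vector of all rates by at most $2\sqrt{2\omega}/n$ in $\ell_2$-norm, so the error is $O(\sqrt{\omega d}/N)$. For disjoint groups this is the unconstrained rate, for any number of constraints and classes.

**Linear and semidefinite programs.** Suppose the data affect only the right-hand sides of $J$ convex inequalities, each by at most $1/n$. Then $G=0$, and the maximum violation is minimized to within $5\sqrt{d\log J}/N$. This does not depend on the size of $\Theta$ or the conditioning of the constraints.

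Now consider the top eigenvalue of a symmetric $J\times J$ matrix that is affine in $\theta$, with $\Theta$ in the unit ball. Suppose its values and directional derivatives have sensitivity $1/n$ in operator norm. Density matrices with the trace norm and the von Neumann entropy give (2) again.

**Remark.** For a listed family on a well-rounded domain, Step 3 can be run to total variation $\delta$ in polynomial time (Lovász & Vempala, 2007). This adds $O(\delta)$ to the approximate-DP guarantee.

### 4.2 Infinitely Many Constraints

Groups such as age intervals or halfspaces form infinite classes. On any one dataset, however, few of them are distinct. Suppose the constraints follow $J_0$ templates, each using $r$ groups from a class of VC dimension $\mathsf v$. Sauer's lemma then leaves at most $J_0(m+1)^{r\mathsf v}$ distinct constraints.

Such classes contain tiny groups, so we increase each $\gamma_j\ge0$ by $2\max_S(1-|D\cap S|/n)_+$, where $S$ ranges over the groups of constraint $j$. The constraint is unchanged if all its groups have at least $n$ records, and it is switched off if one has at most $n/2$. Stability changes only by a constant factor.

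A log-sum-exp over the distinct constraints is too sensitive, because one record can double their number. We use a smoothing that is unaffected by duplicates. For affine constraints $\Gamma_j(\theta)=c_j+\langle g_j,\theta\rangle$, with the slack absorbed into $c_j$, define
$$H_D(y)=\max_j e^{\eta c_j}\varphi_\sigma(y-g_j),\qquad Z_D(\theta)=\int_{\mathbb R^d}e^{\eta\langle y,\theta\rangle}H_D(y)\,dy,\tag{3}$$
where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. We then sample as before, with $F_D=\ell_D+\eta^{-1}\log Z_D$.

**Theorem 4.2.** Let $\Theta$ lie in the unit ball and let $\Phi_D=\ell_D+\max_j\Gamma_j$. Assume that:

- $\ell_D$ is convex and continuous, and $\ell_{D'}-\ell_D$ is $1/n$-Lipschitz for neighbors;
- the $\Gamma_j$ are affine and $n$-stable, with an arbitrary index set;
- on each dataset, at most $J$ of the $\Gamma_j$ are distinct, where $J\ge3$.

Then a $\rho$-zCDP algorithm has expected error $O(\sqrt{d\log J}/N)$.

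The proof is in Appendix B.2. The algorithm never names a group. This matters because, over the reals, no private algorithm can reliably name even a threshold lying within the range of the data (Bun et al., 2015, Theorem 3.2).

## 5 Optimal Rates and Convergence Analysis

Our main result shows that (2) is tight and identifies the remaining regimes.

**Theorem 5.1.** Let $J\ge4d^2$ and $d'=\min\{d,N\}$. Then
$$\alpha^*(d,J,n,\rho)\asymp\min\Big\{1,\ \frac{\sqrt d}{N}+\frac{\sqrt{d'\min\{d',\log J\}}}{N}\Big\}.$$
The lower bound holds for binary classifiers with affine predictions, where each constraint compares two groups of at least $n$ records. If $N\ge d^{3/2}$, datasets of size $O(nd)$ suffice.

Once $d'$ exceeds an absolute constant, the second summand is also a lower bound under $(\varepsilon,\delta)$-DP, with $N=n\varepsilon$, for $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$.

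The proof is in Appendices C.1 and C.2. For $d\le N$ and $J\ge2^d$, the rate is $d/N$, which the purely private exponential mechanism already attains. The familiar $\sqrt d$ rate of private convex optimization is therefore lost without decomposability, even when every individual constraint has low sensitivity.

For non-convex models we use the same criterion as Yaghini et al.

**Definition 5.2.** A point $\theta$ is *$(\alpha,\nu)$-stationary* if, at some $\theta'\in\Theta$ with $\|\theta-\theta'\|_2\le\nu$, the function $\Phi_D$ (set to $+\infty$ outside $\Theta$) has a subgradient of norm at most $\alpha$.

**Theorem 5.3.** Consider $n$-stable families with $1$-Lipschitz gradients, at most $J$ distinct functions on each dataset ($J\ge3$), and a known $\theta_0$ with $\Phi_D(\theta_0)-\inf\Phi_D\le1$.

1. A $\rho$-zCDP algorithm returns an $(\alpha,\alpha/2)$-stationary point with $(\mathbb E\alpha^2)^{1/2}=O\big((\sqrt{d\log J}/N)^{1/3}\big)$.
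2. Let $d$ exceed an absolute constant, $J\ge4d^2$ and $N\ge d^{3/2}$. Any $\rho$-zCDP algorithm that returns an $(\alpha,\alpha)$-stationary point with probability $0.995$ has $\alpha=\Omega\big((\sqrt{d\min\{d,\log J\}}/N)^{1/2}\big)$, already for rate constraints.

The proof is in Appendix C.3. Without constraints, smooth losses admit the rate $\tilde O((\sqrt d/N)^{2/3})$ (Arora et al., 2023). Under this criterion, overlapping constraints therefore have a polynomial cost.

**Limitations.** We do not close the gap between the exponents $1/3$ and $1/2$ in Theorem 5.3. Our guarantees concern empirical soft rates. Theorem 4.2 requires affine constraints, and we claim no running time for it. Under $(\varepsilon,\delta)$-DP, our bounds on the cost of constraints differ by a factor $\sqrt{\log(1/\delta)}$.

## 6 Related Work

**Private constrained and minimax optimization.** Yaghini et al. (2025) formulated the problem studied here. Hsu et al. (2014) solve low-sensitivity linear programs with error proportional to the square root of the sensitivity. Han et al. (2014) apply the unsmoothed exponential mechanism to piecewise affine objectives. Bassily et al. (2024) obtain near-optimal population duality gaps in $\ell_p/\ell_q$ geometries. They release both players and pay for both dimensions, which here gives a privacy term $\tilde O(\sqrt{d+J}/n\varepsilon)$.

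The closest work is that of Zhou & Bassily (2024). They minimize the worst risk over separately sampled groups at the unconstrained rate, up to logarithms, and their phased algorithm also perturbs only the primal. Their stability bound has the same two terms as our privacy bound, and it can plausibly be adapted to overlapping finite lists at the price of further logarithms. That would not identify the cost, which is itself logarithmic in $J$. We know of no earlier lower bound for this problem beyond the unconstrained one.

**Techniques.** Theorem 4.1 extends the regularized exponential mechanism of Gopi et al. (2022, 2023). Their analysis uses the Lipschitz constant of $F_{D'}-F_D$, which here can be of order $1/(na_\Lambda)$ and gives a polynomially worse rate. The smoothing is that of Nesterov (2005). Deriving concentration from the Prékopa–Leindler inequality follows Maurey (1991) and Bobkov & Ledoux (2000). After normalization, $H_D$ is a weighted form of the distribution of Shtarkov (1987). The non-convex algorithm is the prox-linear method (see Drusvyatskiy & Paquette, 2019). Our lower bound uses fingerprinting (Bun et al., 2014) in its Gaussian form (Kamath et al., 2019).

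## 7 Conclusion

For convex problems, the privacy cost of rate constraints is governed by overlap. Disjoint groups are free, $J$ overlapping constraints cost a factor $\sqrt{\log J}$, and exponentially many cost $\sqrt d$. Attaining these rates requires no histogram and no noise in the multipliers. The optimal stationarity rate for non-convex models with overlapping groups remains open.

## A Technical Lemmas

For a continuous function $W$ on a convex body $\Theta$, let $\pi_W\propto e^{-W}$ and
$$\operatorname{gap}_W(\theta,\theta')=W(\theta)+W(\theta')-2W\big(\tfrac{\theta+\theta'}2\big).$$

**Lemma A.1.** Suppose a bounded measurable function $f$ and a number $v$ satisfy

- (a) $0\le W'-W-f\le v/2$ on $\Theta$;
- (b) $t(f(\theta)-f(\theta'))\le\operatorname{gap}_W(\theta,\theta')+t^2v$ for all $\theta,\theta'\in\Theta$ and $t\in\mathbb R$.

Then $\mathrm D_t(\pi_{W'}\|\pi_W)\le5vt$ for all $t>1$.

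*Proof.* The Prékopa–Leindler inequality states that nonnegative functions with $h_0(\frac{x+y}2)^2\ge h_1(x)h_2(y)$ for all $x,y$ satisfy $(\int h_0)^2\ge\int h_1\int h_2$. By (b), it applies to $h_0=e^{t^2v/2-W}$, $h_1=e^{tf-W}$ and $h_2=e^{-tf-W}$, extended by zero.

With expectations under $\pi_W$, this gives $\mathbb Ee^{tf}\,\mathbb Ee^{-tf}\le e^{t^2v}$. Jensen's inequality then yields $\log\mathbb Ee^{-tf}\le-t\mathbb Ef+t^2v$. By (a) and Jensen again,
$$(t-1)\mathrm D_t(\pi_{W'}\|\pi_W)=\log\mathbb Ee^{-t(W'-W)}-t\log\mathbb Ee^{-(W'-W)}\le t^2v+tv/2.$$
For $t\ge2$ this gives $\mathrm D_t\le5vt/2$. For $1<t<2$ we have $\mathrm D_t\le\mathrm D_2\le5v$. ∎

**Lemma A.2** (standard; see Kalai & Vempala, 2006). If $W$ is convex, then $\mathbb E_{\pi_W}W\le\min W+d$.

*Proof.* Translate so that $\min W=W(0)=0$. For $0<s\le1$, convexity gives
$$\int_\Theta e^{-W}\ge\int_{s\Theta}e^{-W}\ge s^d\int_\Theta e^{-sW}.$$
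The right side is thus maximal at $s=1$, where its logarithmic derivative is $d-\mathbb EW$. ∎

**Lemma A.3.** If $\Phi_D$ is convex and $\Phi_{D'}-\Phi_D$ has oscillation at most $4/n$ for neighbors, then a $\rho$-zCDP algorithm has expected error at most $4d/N$.

*Proof.* Sampling from the density proportional to $e^{-N\Phi_D/4}$ is $\sqrt\rho$-DP. Apply Lemma A.2. ∎

## B Privacy Analysis

### B.1 Proof of Theorem 4.1

Fix neighbors $D,D'$. Let $K=\mathcal L_D-a_\Lambda\psi_\Lambda$, and let $\lambda_\theta$ maximize $K(\theta,\cdot)$. Strong concavity gives
$$K(\theta,\lambda_\theta)\ge K(\theta,\lambda)+\tfrac{a_\Lambda}2\|\lambda-\lambda_\theta\|^2\qquad\text{for all }\lambda\in\Lambda.\tag{4}$$

**Curvature.** Let $\bar\theta=(\theta+\theta')/2$. Apply (4) at $\theta$ and at $\theta'$, both with $\lambda=\lambda_{\bar\theta}$, and add. Now use the convexity of $K(\cdot,\lambda_{\bar\theta})$, the triangle inequality and the strong convexity of $\psi_\Theta$. This gives
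$$\operatorname{gap}_{F_D}(\theta,\theta')\ge\tfrac{a_\Theta}4\|\theta-\theta'\|^2+\tfrac{a_\Lambda}4\|\lambda_\theta-\lambda_{\theta'}\|^2.\tag{5}$$

**Perturbation.** Put $A(\theta)=\Delta(\theta,\lambda_\theta)$. By (1) and (4), $A$ does not depend on the choice of maximizer, so it is continuous by compactness. Using $\lambda_\theta$ in the maximum defining $F_{D'}$ shows that $F_{D'}-F_D\ge A$. Conversely, (4) and (1) give
$$F_{D'}(\theta)-F_D(\theta)\le\max_\lambda\big\{\Delta(\theta,\lambda)-\tfrac{a_\Lambda}2\|\lambda-\lambda_\theta\|^2\big\}\le A(\theta)+\frac{B^2}{2a_\Lambda n^2}.$$

**Privacy.** Take $W=\kappa F_D$, $W'=\kappa F_{D'}$, $f=\kappa A$ and
$$v=\frac\kappa{n^2}\Big(\frac{G^2}{a_\Theta}+\frac{B^2}{a_\Lambda}\Big)=\frac{\kappa R}{un^2}=\frac\rho5,$$
omitting a term whose numerator vanishes. The perturbation bounds are condition (a) of Lemma A.1. Condition (b) follows from (1), (5) and the inequality $xy\le ax^2/4+y^2/a$. The algorithm is therefore $\rho$-zCDP.

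**Utility.** We have $-a_\Lambda R_\Lambda^2\le F_D-\Phi_D\le a_\Theta R_\Theta^2$. By Lemma A.2, the expected error is at most $d/\kappa+uR=2uR\le5R\sqrt d/N$. ∎

### B.2 Proof of Theorem 4.2

Let $V=\log J\ge1$. If $V>d$, Lemma A.3 suffices. Otherwise set $\eta=N\sqrt{V/d}\le n$ and $\sigma=\sqrt V/\eta$. Completing the square in (3) gives
$$e^{\eta\langle y,\theta\rangle}H_D(y)=e^{V\|\theta\|^2/2}H_D^\theta(y-\eta\sigma^2\theta),\qquad H^\theta_D(y)=\max_je^{\eta\Gamma_j(\theta)}\varphi_\sigma(y-g_j).\tag{6}$$
Thus $\log Z_D(\theta)-V\|\theta\|^2/2=\log\int H_D^\theta$. This function is convex in $\theta$ by Hölder's inequality. It lies between $\eta\max_j\Gamma_j$ and $\eta\max_j\Gamma_j+V$. Consequently,
$$0\le F_D-\Phi_D\le2V/\eta,\qquad \operatorname{gap}_{\log Z_D}(\theta,\theta')\ge V\|\theta-\theta'\|^2/4.\tag{7}$$

Fix neighbors $D,D'$. Let $L=\log(H_{D'}/H_D)$, let $Q_\theta$ be the density proportional to $e^{\eta\langle y,\theta\rangle}H_D(y)$, and let $A(\theta)=\mathbb E_{Q_\theta}L$.

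**Lemma B.1.** There is $\varepsilon_0=O(\eta/n)$ such that $\mathbb E_{Q_\theta}e^{t(L-A(\theta))}\le e^{t^2\varepsilon_0^2/2}$ for all $\theta\in\Theta$ and $t\in\mathbb R$.

*Proof.* By (6), we may translate $y$ and work with $H=H_D^\theta$ and $H'=H_{D'}^\theta$. Let $Q,Q'$ be their normalizations, so that now $L=\log(H'/H)$.

Keep one index for each distinct constraint on $D$. Let $j(y)$ be the first of these that attains $H(y)$, and let $\zeta=y-g_{j(y)}$. Keeping only the term $j(y)$ in the maximum shows that, for every fixed $z$,
$$H(y-\sigma^2z)\ge H(y)\exp\big(\langle z,\zeta\rangle-\sigma^2\|z\|^2/2\big).$$
Integrating over $y$ gives $\mathbb E_Qe^{\langle z,\zeta\rangle}\le e^{\sigma^2\|z\|^2/2}$.

Put $a=1/(n\sigma)\le\eta/n\le1$. Keeping only the term $j(y)$ in $H'$ gives
$$-L\le\eta/n+a^2/2+\max_j\langle\zeta,g_j-g_j'\rangle/\sigma^2,$$
where the maximum is over the at most $J$ kept indices. Each term in it is $a$-subgaussian under $Q$. Let $x_0=\eta/n+a^2/2+a\sqrt{2V}\le3\eta/n$. A union bound gives, for $x\ge0$,
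$$Q[L<-x_0-x]\le e^{-x^2/2a^2},\qquad\text{and symmetrically}\qquad Q'[L>x_0+x]\le e^{-x^2/2a^2}.$$

The second bound implies $\mathbb E_{Q'}L\le x_0+2a$, and hence $\mathbb E_{Q'}e^{-L}\ge e^{-x_0-2}$. Since $Q=Q'e^{-L}/\mathbb E_{Q'}e^{-L}$, we obtain $Q[L>x_0+x]\le e^{2-x^2/2a^2}$. Both tails of $L$ under $Q$ are thus subgaussian at scale $O(\eta/n)$, which gives the claim. ∎

Write $M=\operatorname{gap}_{\log Z_D}(\theta,\theta')$. By Cauchy–Schwarz and Lemma B.1,
$$e^{-M}=\Big(\int\sqrt{Q_\theta Q_{\theta'}}\Big)^2\le\mathbb E_{Q_\theta}e^{-2tL}\;\mathbb E_{Q_{\theta'}}e^{2tL}\le e^{-2t(A(\theta)-A(\theta'))+4t^2\varepsilon_0^2}.$$
Hence $t(A(\theta)-A(\theta'))\le M/2+2t^2\varepsilon_0^2$. By (7), we also have
$$|t|\,\eta\|\theta-\theta'\|/n\le M/2+2t^2\eta^2/n^2.$$

Since $\ell_D$ is convex, condition (b) of Lemma A.1 holds for $W=\kappa F_D$ with
$$f=\tfrac\kappa\eta A+\kappa(\ell_{D'}-\ell_D),\qquad v=\tfrac{2\kappa}\eta\big(\varepsilon_0^2+\eta^2/n^2\big)=O(\kappa\eta/n^2).$$
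Condition (a) holds because $\log(Z_{D'}/Z_D)=\log\mathbb E_{Q_\theta}e^L$ lies in $[A,A+\varepsilon_0^2/2]$.

Choose $\kappa\asymp N^2/\eta$ so that $5v\le\rho$. By Lemma A.2 and (7), the expected error is at most $d/\kappa+2V/\eta=O(\sqrt{dV}/N)$. ∎

## C Missing Details from Section 5

### C.1 Upper Bound in Theorem 5.1

For $d\le N$, use the better of (2) and Lemma A.3. Every point has error at most $2$, so it remains to treat $d>N\ge\log J$. Here a standard method suffices.

Run $T$ steps of projected gradient descent. At step $t$, select $j_t$ by the exponential mechanism with parameter $\sqrt{\rho/T}$, and use $\nabla f_{j_t}(\theta_t)+\mathcal N(0,TI/N^2)$ as the gradient. Each of these two operations is $\rho/(2T)$-zCDP.

The expected selection gap $\Phi_D(\theta_t)-f_{j_t}(\theta_t)$ is at most $2\sqrt T\log J/N$. By convexity and the regret bound of online gradient descent, the average iterate has expected error
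$$O\Big(\frac1{\sqrt T}+\frac{\sqrt d}N+\frac{\sqrt T\log J}N\Big).$$
Taking $T=\lceil N/\log J\rceil$ gives $O(\sqrt d/N+\sqrt{\log J/N})$. ∎

### C.2 Lower Bound in Theorem 5.1

**The first summand.** Let $\ell(\theta;x)=(1-\langle x,\theta\rangle)/2$ on the unit ball, with no constraints and $m=n$. Draw $x$ uniformly from $\{\pm d^{-1/2}\}^d$. The dataset has $n_1=\min\{n,\lfloor\sqrt{d/8\rho}\rfloor\}\ge1$ copies of $x$, and its other records are zero.

By group privacy, the output's KL divergence from the output on the all-zero dataset is at most $\rho n_1^2\le d/8$. For fixed $\theta$, the variable $\langle x,\theta\rangle$ is $d^{-1/2}$-subgaussian. The Donsker–Varadhan inequality therefore gives $\mathbb E\langle x,\theta\rangle\le1/2$. The expected error is at least $n_1/4n=\Omega(\min\{1,\sqrt d/N\})$. This also proves the theorem when $d'$ is bounded.

**The hard instance.** Write $\varepsilon=\sqrt\rho$ in the zCDP case, so that $N=n\varepsilon$ in both privacy models. Let $q_0$ be a large absolute constant, assume $d'$ is large, and set
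$$k=\lfloor\min\{d'/q_0,\tfrac14\log J\}\rfloor,\qquad q=\lfloor d'/k\rfloor,\qquad n_0=\lfloor k\sqrt q/\varepsilon\rfloor,\qquad h=n_0/n.$$
Then $q\ge q_0$, $\log q\le4k$, $q7^k+1\le J$ and $n_0\le n$. Moreover, $h\asymp\sqrt{d'\min\{d',\log J\}}/N$.

Let $\Theta$ be the unit ball of $(\mathbb R^k)^q$, with blocks indexed by $b$. Let $U\subset\mathbb R^k$ be a set of at most $7^k$ unit vectors containing $\{\pm k^{-1/2}\}^k$, and let $\tau\in(0,1]$.

Put $c=10^{-3}$ and $s=c/\sqrt k$. Draw $\mu\sim\mathcal N(0,s^2I_{qk})$, and then $z_1,\dots,z_{n_0}$ independently from $\mathcal N(\mu,I)$. The loss is zero. Writing $p$ for the prediction of class $1$, the records are as follows.

- Each $z_i$ gives one record with attribute $z_i$ and $p\equiv1$, and one with attribute $-z_i$ and $p\equiv0$. A record with attribute $z$ belongs to $S_{b,u}$ if $\langle u,z_b\rangle>0$.
- There are $n-n_0$ fixed records with $p\equiv1/2$ that belong to every $S_{b,u}$.
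- For each $b$ and each $u\in U$, the group $T_{b,u}$ consists of $n$ further fixed records with $p=\frac12+\frac\tau2\langle u,\theta_b\rangle$.

Almost surely, every group has exactly $n$ records. The constraints are $\frac12(P_1(S_{b,u})-P_1(T_{b,u}))\le0$. Their left sides equal
$$\tfrac h2(r_{b,u}-\tfrac12)-\tfrac\tau4\langle u,\theta_b\rangle,$$
where $r_{b,u}$ is the fraction of indices $i$ with $\langle u,z_{i,b}\rangle>0$.

**The objective encodes $\mu$.** Let $\phi=(2\pi)^{-1/2}$ and $\xi=10^{-6}$. Let $\mathcal E$ be the event that, for all $b$ and $u$,
$$\|\mu_b\|_2\le6c\qquad\text{and}\qquad|r_{b,u}-\tfrac12-\phi\langle u,\mu_b\rangle|\le\phi\xi.$$
By Gaussian concentration, the first condition fails with probability at most $qe^{-12.5k}<10^{-3}$. When it holds, the normal distribution function at $\langle u,\mu_b\rangle$ is within $36\phi c^3\le\phi\xi/2$ of its linearization at zero. By Hoeffding's inequality, the second condition then fails with probability at most $2e^{6k-n_0\phi^2\xi^2/2}$. Since $n_0\ge k\sqrt{q_0}/2$, a large $q_0$ ensures $\Pr[\mathcal E]\ge0.995$.

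Put $\beta=h\phi/2$, $\tilde\theta=\tau\theta/(4\beta)$ and $\theta^*=4\beta\mu/\tau$. On $\mathcal E$,
$$\big|\Phi_D(\theta)-\beta\max_{b,u}\langle u,\mu_b-\tilde\theta_b\rangle\big|\le\beta\xi,\qquad\|\theta^*\|_2\le h\sqrt q/\tau.\tag{8}$$
The maximum in (8) is at least $e(\theta):=\|\mu-\tilde\theta\|_1/(q\sqrt k)$.

**Lemma C.1.** In either privacy model, the output satisfies $\Pr[e(\theta)\le c/20]<0.99$.

*Proof.* Suppose otherwise, and let $\hat\mu\in\{\pm1\}^{qk}$ be the sign vector of $\theta$. We always have $\langle\hat\mu,\mu\rangle\ge\|\mu\|_1-2\|\mu-\tilde\theta\|_1$ and $\langle\hat\mu,\mu\rangle\ge-\|\mu\|_1$. Use the first bound on the assumed event, and the second with Cauchy–Schwarz on its complement. This gives
$$\mathbb E\langle\hat\mu,\mu\rangle\ge(\sqrt{2/\pi}-0.1-0.2)\,sqk\ge0.45\,sqk.\tag{9}$$
On the other hand, Gaussian integration by parts gives
$$\mathbb E\langle\hat\mu,\mu\rangle=s^2\,\mathbb E\operatorname{div}_\mu\mathbb E[\hat\mu\mid\mu]=s^2\sum_{i\le n_0}\mathbb E\langle\hat\mu,z_i-\mu\rangle.\tag{10}$$

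Fix $i$ and resample $z_i$ given $\mu$, which changes two records. Condition on $\mu$ and on both datasets. Let $P$ and $Q$ be the laws of $\hat\mu$ before and after resampling, and let $X=\langle\hat\mu,z_i-\mu\rangle$, with the original $z_i$. After averaging over the data, $X$ has mean $0$ and second moment $qk$ under $Q$.

- Under zCDP, $\chi^2(P\|Q)\le e^{8\rho}-1\le16\varepsilon^2$. Hence $\mathbb E_PX-\mathbb E_QX\le4\varepsilon(\mathbb E_QX^2)^{1/2}$.
- Under $(\varepsilon,\delta)$-DP, $P$ and $Q$ are $(2\varepsilon,4\delta)$-indistinguishable. So $|P-Q|$ is at most $(e^{2\varepsilon}-1)Q$ plus a measure of mass $8\delta$. Hence $\mathbb E_PX-\mathbb E_QX\le7\varepsilon\,\mathbb E_Q|X|+8\delta\|z_i-\mu\|_1$.

In both cases, each summand in (10) is at most $15\varepsilon\sqrt{qk}$. Together with (9), this forces $n_0\ge0.03\sqrt{qk}/(s\varepsilon)=30k\sqrt q/\varepsilon$, a contradiction. ∎

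**The second summand.** Take $U=\{\pm k^{-1/2}\}^k$ and $\tau=1$. Since $h\sqrt q\le qk/N\le1$, we have $\theta^*\in\Theta$ on $\mathcal E$. By (8), the error of $\theta$ is then at least $\beta(e(\theta)-2\xi)$.

If the expected error were at most $\beta\xi/200$, Markov's inequality would give $e(\theta)\le3\xi$ with probability at least $0.99$. This contradicts Lemma C.1, so the expected error is $\Omega(h)$.

If $N\ge d^{3/2}$, the same argument works with $\tau=k^{-1/2}$, and the groups $T_{b,u}$ can share records. Use $n$ copies of each of the $2qk$ records with $p=(1\pm\theta_{b,l})/2$. Let $T_{b,u}$ contain those in block $b$ whose sign agrees with $u_l$. Its rate is $\frac12+\frac\tau2\langle u,\theta_b\rangle$, as required, and $m=O(nd)$. ∎

### C.3 Proof of Theorem 5.3

**Upper bound.** At $\theta_t$, form the model
$$M_t(\theta)=\max_j\{f_j(\theta_t)+\langle\nabla f_j(\theta_t),\theta-\theta_t\rangle\}+\tfrac12\|\theta-\theta_t\|^2.$$
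Smoothness gives $\Phi_D\le M_t\le\Phi_D+\|\cdot-\theta_t\|^2$.

On the part of $\Theta$ within distance $1$ of $\theta_t$, the affine functions in $M_t$ are $n/2$-stable. Obtain $\theta_{t+1}$ by applying Theorem 4.2 there with budget $\rho/T$. For a listed family, Theorem 4.1 can be used instead. The expected error for $M_t$ is $\alpha_0=O(\sqrt{Td\log J}/N)$.

The function $\Phi_D+\|\cdot-\theta_t\|^2$ is $1$-strongly convex. Let $\hat\theta_t$ be its minimizer over $\Theta$, and let $r_t=\|\hat\theta_t-\theta_t\|$. Then $\Phi_D(\hat\theta_t)+\frac32r_t^2\le\Phi_D(\theta_t)$. Since $\Phi_D$ is $1$-Lipschitz, $r_t\le2/3$. The optimality condition at $\hat\theta_t$ shows that $\theta_t$ is $(2r_t,r_t)$-stationary. Moreover,
$$\mathbb E[\Phi_D(\theta_{t+1})\mid\theta_t]\le\Phi_D(\hat\theta_t)+r_t^2+\alpha_0\le\Phi_D(\theta_t)-\tfrac12r_t^2+\alpha_0.$$
Summing over $t$ shows that a uniformly chosen iterate has $\mathbb Er_t^2\le2/T+2\alpha_0$. Take $T=\lceil(N/\sqrt{d\log J})^{2/3}\rceil$. When $N<\sqrt{d\log J}$, the claim follows from $r_t\le2/3$.

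**Lower bound.** Use the instance of Appendix C.2 with $\tau=\sqrt{qh}$. This is at most $1$ because $N\ge d^{3/2}$. Add to $\{\pm k^{-1/2}\}^k$ a $1/2$-net of the sphere of size at most $5^k$, so that $\max_{u\in U}\langle u,x\rangle\ge\|x\|_2/2$. On $\mathcal E$, (8) gives $\theta^*\in\Theta$ and
$$\Phi_D(\theta')-\Phi_D(\theta^*)\ge\tfrac{\sqrt h}8\|\theta'-\theta^*\|_2-2\beta\xi\qquad\text{for all }\theta'\in\Theta.$$

Suppose $\theta$ is $(\alpha,\alpha)$-stationary with $\alpha\le\xi\sqrt h$, and let $\theta'$ be the point in Definition 5.2. By convexity, the left side above is at most $\alpha\|\theta'-\theta^*\|_2$. Hence $\|\theta'-\theta^*\|_2\le7\xi\sqrt h$ and $\|\theta-\theta^*\|_2\le8\xi\sqrt h$. It follows that
$$e(\theta)\le\frac{\tau\|\theta-\theta^*\|_2}{4\beta\sqrt q}\le11\xi\le c/20.$$
Success probability $0.995$ would therefore contradict Lemma C.1. Thus $\alpha>\xi\sqrt h$, which is the claimed bound. ∎
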